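\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Two-Price Proof of Global Uniqueness in Sorted Two-Good HARA Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniqueness theorem of \citet{LoiMatta2026}. The
theorem concerns two-good exchange economies with finitely many patience types, a
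common HARA utility with curvature $\gamma>1$ and shift $b\ge0$, and positive
aggregate and shifted endowments. If more patient types own weakly more of the
first good and weakly less of the second, there is exactly one equilibrium price.

The proof compares net trades at two prices. When the price of the first good
rises, each type's net purchase of that good is at most $\lambda$ times what it
was before, with the same $\lambda>0$ for all types. Adding over types gives
uniqueness. No symmetric polynomials, covariance inequalities or derivatives of
demand are needed. The comparison also holds when consumption is at a corner, a
case that can occur for $b>0$ and that the original proof does not treat.
\end{abstract}

\section{Introduction}\label{sec:intro}

An exchange model predicts a price only if it has a single equilibrium. With two
goods, read as consumption at two dates, the question is whether differences in
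patience and in the timing of income determine one interest rate. Individual
rationality alone does not settle the matter, since it leaves the shape of market
excess demand almost unrestricted \citep{Sonnenschein1973,Mantel1974,Debreu1974}.
One therefore looks for conditions on preferences and endowments, and for a
transparent reason why they work.

The condition studied here is due to \citet[Proposition~5]{GeanakoplosWalsh2018}.
For a common CRRA utility, they obtain uniqueness when endowments are sorted by
patience. They sign the aggregate income effect by a covariance argument, conclude
that market demand slopes downward at each equilibrium, and pass from this local
property to uniqueness. \citet[Section~3.2]{TodaWalsh2024} give an account of this
work and of the further CRRA results of \citet{Won2023}.

For HARA utility and $I$ types, \citet{LoiMatta2022} allow arbitrary endowments
when $1<\gamma\le I/(I-1)$, and \citet{LoiMatta2024} study two sorted types at
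higher curvature. The theorem for any number of sorted types and any $\gamma>1$ is
\citep[Corollary~4.5]{LoiMatta2026}. Its proof writes market clearing in terms of
a quotient of two polynomials and expands their coefficients in elementary
symmetric functions. It then orders the ratios of these coefficients by Newton's
inequalities and a weighted rearrangement inequality, and finally differentiates
the quotient.

That proof takes demand from the first-order condition. When $b>0$, however,
marginal utility at zero is finite and the constraint that consumption be
nonnegative can bind. It does so in the numerical example of \citep{LoiMatta2026},
as we show in Section~\ref{subsec:numerical}. If the constraint is dropped, a
translation of consumption turns the economy into a sorted CRRA economy, so that
version of the theorem can also be deduced from \citep{GeanakoplosWalsh2018}. The
argument below covers both versions and uses neither result.

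\medskip
\noindent\textbf{Main contribution.}
Let $\eps=1/\gamma\in(0,1)$, let $\sigma_i>0$ measure the patience of type $i$,
and let $E_i,F_i>0$ be its shifted endowments. Sorting means that $\sigma_i$ is
strictly increasing in $i$, $E_i$ is nondecreasing and $F_i$ is nonincreasing.
Away from corners, type $i$'s net purchase of the first good at price $p$ is
\[
\zeta_i(p)=\frac{F_ip^{-\eps}-\sigma_iE_i}{p^{1-\eps}+\sigma_i}.
\]
The numerator decreases in the price. Hence, for $q>p$,
\[
\zeta_i(q)<\lambda_i\zeta_i(p),
\qquad\text{where}\quad
\lambda_i=\frac{p^{1-\eps}+\sigma_i}{q^{1-\eps}+\sigma_i}
\quad\text{increases with } i.
\]
The numerator also decreases in $i$, so the buyers at $p$ come before the sellers.
If $k$ is the type at which the sign changes, then
$\lambda_i\zeta_i(p)\le\lambda_k\zeta_i(p)$ for every $i$. Therefore
\[
\sum_i\zeta_i(q)<\lambda_k\sum_i\zeta_i(p),
\]
and $p$ and $q$ cannot both clear the market. Without corners, this is the whole
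uniqueness proof. Corners are handled by noting that $p/q<\lambda_k<1$, so that the
bounds on feasible trades satisfy the same comparison weakly.

The ingredients have precedents. That income effects should be ordered between
buyers and sellers is the insight of \citet{GeanakoplosWalsh2018}. The shifted
endowments and the notation come from \citep{LoiMatta2026}. Freezing a monotone
weight at the point where a sequence changes sign is a standard device in total
positivity \citep{Karlin1968}, and the common factor $\lambda_k$ is a form of the
signed-ratio monotonicity of \citet{QuahStrulovici2012}. Our contribution is to
apply this device directly to net trades at two prices, where it replaces both the
polynomial analysis and the analysis of slopes.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} sets out the model and computes net trades.
Section~\ref{sec:criterion} states the two-price criterion, and
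Section~\ref{sec:sorting} verifies it under sorting. The proof is complete at
Corollary~\ref{cor:unique}. Section~\ref{sec:econ} interprets the argument, and
Section~\ref{sec:conclusion} closes the paper.

\section{The economy and its net trades}\label{sec:model}

\subsection{Primitives}

The model is that of \citep{LoiMatta2026}. Each of $I\ge2$ types owns a bundle
$(e_i,f_i)\in\R_+^2$ of goods $x$ and $y$. Good $y$ is the numeraire, and $p>0$ is
the price of $x$. Type $i$ maximizes $u_H(x_i)+\beta_iu_H(y_i)$, with $\beta_i>0$,
over the bundles $x_i,y_i\ge0$ such that $px_i+y_i=pe_i+f_i$. Here
\[
u_H(c)=\frac{\gamma}{1-\gamma}\Bigl(b+\frac{a}{\gamma}c\Bigr)^{1-\gamma},
\qquad a>0,\quad b\ge0,\quad\gamma>1,
\]
with $u_H(0)=-\infty$ if $b=0$. We write
\[
\eps:=\frac1\gamma,\qquad \sigma_i:=\beta_i^{\eps},\qquad h:=\frac{b\gamma}{a},
\qquad E_i:=e_i+h,\qquad F_i:=f_i+h.
\]
As in \citep{LoiMatta2026}, the standing assumptions are $\sum_ie_i>0$,
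$\sum_if_i>0$, and $E_i,F_i>0$ for all $i$. The last is automatic when $b>0$.

\subsection{Individual demand}

Let $z_i(p)$ be type $i$'s optimal net purchase $x_i-e_i$.

\begin{lemma}[Net trades]\label{lem:demand}
For every $p>0$,
\begin{equation}\label{eq:z}
z_i(p)=\min\Bigl\{\max\{\zeta_i(p),-e_i\},\ \frac{f_i}{p}\Bigr\},
\qquad\text{where}\quad
\zeta_i(p):=\frac{F_ip^{-\eps}-\sigma_iE_i}{p^{1-\eps}+\sigma_i}.
\end{equation}
\end{lemma}

\begin{proof}
A net purchase $z$ gives the bundle $(e_i+z,f_i-pz)$, which is feasible for
$z\in[-e_i,f_i/p]$. The derivative of utility in $z$ is a positive multiple of
$(E_i+z)^{-\gamma}-\beta_ip\,(F_i-pz)^{-\gamma}$. It thus has the sign of
\[
(F_i-pz)-\sigma_ip^{\eps}(E_i+z)=(p+\sigma_ip^{\eps})\bigl(\zeta_i(p)-z\bigr).
\]
So the unique optimum is the feasible point nearest to $\zeta_i(p)$.
\end{proof}

We call $\zeta_i(p)$ the \emph{desired} trade. By \eqref{eq:z}, a type that desires
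to buy has $z_i(p)\ge0$, strictly if $f_i>0$. A type that desires to sell has
$z_i(p)\le0$, strictly if $e_i>0$.

Put $Z(p):=\sum_iz_i(p)$. Excess demand for $y$ is $-pZ(p)$, so the equilibrium
prices are the zeros of $Z$.

\section{A two-price criterion for uniqueness}\label{sec:criterion}

\begin{definition}[Two-price inequality]
The economy satisfies the \emph{two-price inequality} if, whenever $0<p<q$, there
is a number $\lambda>0$, which may depend on $p$ and $q$, such that
\begin{equation}\label{eq:two-price}
Z(q)<\lambda Z(p).
\end{equation}
\end{definition}

\begin{theorem}[Uniqueness under the two-price inequality]\label{thm:criterion}
If the two-price inequality holds, there is exactly one equilibrium price.
\end{theorem}

\begin{proof}
By \eqref{eq:z}, $Z$ is continuous. For small $p$ all types desire to buy and some
type has $f_i>0$, so $Z(p)>0$. For large $p$ all types desire to sell and some type
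has $e_i>0$, so $Z(p)<0$. Hence $Z$ has a zero. Two zeros $p<q$ would turn
\eqref{eq:two-price} into $0<0$.
\end{proof}

\section{Sorting implies the two-price inequality}\label{sec:sorting}

\begin{assumption}[Sorting]\label{ass:sorting}
The types can be labelled so that
\[
\sigma_1<\cdots<\sigma_I,\qquad e_1\le\cdots\le e_I,\qquad f_1\ge\cdots\ge f_I.
\]
\end{assumption}

\begin{theorem}[A common factor for all types]\label{thm:main}
Let Assumption~\ref{ass:sorting} hold, and let $0<p<q$. There is
$\lambda\in(p/q,1)$ such that
\begin{equation}\label{eq:common}
z_i(q)\le\lambda z_i(p),\qquad i=1,\ldots,I,
\end{equation}
with strict inequality for at least one type.
\end{theorem}

\begin{proof}
\emph{Desired trades.} Set
$\lambda_i:=(p^{1-\eps}+\sigma_i)/(q^{1-\eps}+\sigma_i)$. A fraction in $(0,1)$
grows when the same positive number is added to its numerator and denominator.
Thus
\[
p/q<(p/q)^{1-\eps}<\lambda_1<\cdots<\lambda_I<1.
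\]
By sorting, the numerator $F_ip^{-\eps}-\sigma_iE_i$ of $\zeta_i(p)$ is strictly
decreasing in $i$. So there is a type $k$ with $\zeta_i(p)\ge0$ for $i<k$ and
$\zeta_i(p)\le0$ for $i>k$. With $\lambda:=\lambda_k$, every $i$ satisfies
\begin{equation}\label{eq:key}
\zeta_i(q)<\frac{F_ip^{-\eps}-\sigma_iE_i}{q^{1-\eps}+\sigma_i}
=\lambda_i\zeta_i(p)\le\lambda\zeta_i(p).
\end{equation}

\emph{Corners.} Since $p/q<\lambda<1$, we also have $-e_i\le\lambda(-e_i)$ and
$f_i/q\le\lambda f_i/p$. Each of the three entries in the formula for $z_i(q)$ is
therefore at most $\lambda$ times the corresponding entry for $z_i(p)$. This gives
\eqref{eq:common}.

\emph{Strictness.} The numerators decrease strictly, so $\zeta_1(p)>0$ or
$\zeta_I(p)<0$. Sorting and positive aggregate endowments give $f_1>0$ and $e_I>0$.
Hence $z_j(p)\ne0$ for $j=1$ or $j=I$. We derived \eqref{eq:common} from the strict
inequalities $\zeta_i(q)<\lambda\zeta_i(p)$ and $p/q<\lambda<1$, so it survives a
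small change of $\lambda$ in either direction. As $z_j(p)\neq0$, it cannot be an
equality for type $j$.
\end{proof}

\begin{corollary}[Sorted economies have one equilibrium]\label{cor:unique}
In the economy of Section~\ref{sec:model}, with any $I\ge2$, $\gamma>1$ and
$b\ge0$, Assumption~\ref{ass:sorting} implies that there is exactly one equilibrium
price.
\end{corollary}

\begin{proof}
Add \eqref{eq:common} over $i$ and apply Theorem~\ref{thm:criterion}.
\end{proof}

\begin{remark}[The model without corners]\label{rem:interior}
The equation analysed in \citep{LoiMatta2026} is $\sum_i\zeta_i(p)=0$. It describes
equilibrium when the constraints $x_i,y_i\ge0$ are relaxed to $x_i,y_i>-h$. Its
left side is continuous, positive for small $p$ and negative for large $p$, so it
has a solution. Adding \eqref{eq:key} over $i$ shows that, under sorting, it has
only one. For this version, the first paragraph of the proof of
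Theorem~\ref{thm:main} suffices.
\end{remark}

\subsection{A numerical illustration}\label{subsec:numerical}

We take the example of \citep[Section~4.1]{LoiMatta2026}, in which $\gamma=4$,
$a=b=1$, $\sigma=(1,2,4)$, $e=(1,3,10)$ and $f=(10,3,1)$. In terms of
$\tau=p^{1/4}$,
\[
\zeta_1=\frac{14-5\tau}{\tau^4+\tau},\qquad
\zeta_2=\frac{7-14\tau}{\tau^4+2\tau},\qquad
\zeta_3=\frac{5-56\tau}{\tau^4+4\tau}.
\]
At the prices $1/16$ and $1$, the desired trades are
\[
\Bigl(\frac{184}{9},\ 0,\ -\frac{368}{33}\Bigr)
\qquad\text{and}\qquad
\Bigl(\frac92,\ -\frac73,\ -\frac{51}{5}\Bigr).
\]
The actual trades are the same, except that type $3$ can sell only $10$ units. For
this pair of prices, \eqref{eq:common} holds with $\lambda=\lambda_2=17/24$.

The first vector has a positive sum and the second a negative sum, so the solution
of $\sum_i\zeta_i=0$ has $\tau\in(1/2,1)$. Now $\zeta_3<-10$ is equivalent to
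$10\tau^4-16\tau+5<0$. This convex function is negative at $1/2$ and at $1$, and
hence in between. At the price given by the first-order conditions, type $3$ would
therefore consume a negative amount of $x$. Numerically, that price is about
$0.185$, with $x_3\approx-1.30$. The equilibrium with nonnegative consumption has
$p\approx0.222$ and $x_3=0$, and it is unique by Corollary~\ref{cor:unique}.

\begin{remark}[Relation with the coefficient-ratio chain]
On the way to uniqueness, \citet[Theorem~4.4]{LoiMatta2026} prove that sorting
implies $D_t:=\mu_{t+1}\nu_{t+1}-\mu_{t+2}\nu_t\ge0$ for $0\le t\le I-2$, where
\[
\mu_{t+1}=\sum_j\sigma_jE_jS_t(\sigma_{-j}),\qquad
\nu_t=\sum_iF_iS_t(\sigma_{-i}).
\]
Here $S_t$ is the elementary symmetric polynomial of degree $t$, and $\sigma_{-i}$
omits $\sigma_i$. We have not used this fact, but it too has a short proof. For
$i<j$, let $s^{ij}_t$ be $S_t$ evaluated with both $\sigma_i$ and $\sigma_j$
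omitted, with the usual value $0$ when $t<0$ or $t>I-2$. Then
$S_t(\sigma_{-i})=s^{ij}_t+\sigma_js^{ij}_{t-1}$, and likewise for $\sigma_{-j}$.
Expanding $D_t$ and pairing the terms $(i,j)$ and $(j,i)$ gives
\[
D_t=\sum_{i<j}(\sigma_j-\sigma_i)\,(F_i\sigma_jE_j-F_j\sigma_iE_i)\,
\bigl[(s^{ij}_t)^2-s^{ij}_{t-1}s^{ij}_{t+1}\bigr].
\]
The first two factors are positive by sorting. The third is nonnegative because
$S_t^2\ge S_{t-1}S_{t+1}$ for positive arguments \citep[Section~2.22]{HLP1952}.
\end{remark}

\section{Economic interpretation of sorting}\label{sec:econ}

Away from corners, type $i$ spends the fraction
$m_i=p^{1-\eps}/(p^{1-\eps}+\sigma_i)$ of an extra unit of wealth on good $x$. The
factors in the proof are determined by these fractions:
\[
\frac1{\lambda_i}=1+m_i\bigl[(q/p)^{1-\eps}-1\bigr].
\]
A rise in the price has two effects on the desired trade. It lowers the numerator
of $\zeta_i$, which moves every type toward selling. It also scales the trade
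toward zero by the factor $\lambda_i$, most strongly for types with a large $m_i$.
This scaling reduces excess demand when it acts on a buyer and raises it when it
acts on a seller, so it is the only possible source of multiplicity.

Under sorting, the buyers at any price are the least patient types, and these have
the largest $m_i$. Desired purchases are thus scaled down at least as much as
desired sales. This is the income-effect mechanism of
\citet{GeanakoplosWalsh2018}, expressed for a finite change of price.

Corners fit the same pattern. A buyer who spends all of $f_i$ has purchases scaled
by $p/q$, which is below every $\lambda_i$. A seller who offers all of $e_i$ has
sales scaled by $1$, which is above every $\lambda_i$. Constrained traders
therefore act like types of extreme impatience and extreme patience.

\section{Concluding remarks}\label{sec:conclusion}

In sorted two-good HARA economies with $\gamma>1$, uniqueness comes from one
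comparison, $z_i(q)\le\lambda z_i(p)$ for $q>p$, with a factor $\lambda$ common to
all types. This proves the theorem of \citet{LoiMatta2026} under its original
hypotheses, whether or not the nonnegativity constraints bind. The argument relies
on a common curvature and on there being two goods, so that the types can be
arranged on a line with buyers on one side and sellers on the other. We make no
claim about heterogeneous curvatures or about more than two goods.

\end{document}
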